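# Attainable costs and superefficiency in Monte Carlo integration with fixed relative precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptively stopped, possibly randomized algorithms which estimate the mean $\theta>0$ of $[0,1]$-valued samples with relative precision $\varepsilon$ and confidence $1-\alpha$. Gajek, Niemiro and Pokarowski showed that for Bernoulli samples with $\theta\to0$ the least normalized cost $\theta\mathbb EN$ is asymptotic to $2\varepsilon^{-2}\ln\alpha^{-1}$ as $\varepsilon,\alpha\to0$.

We determine all attainable cost functions for sufficiently small $\theta$, up to $o(\varepsilon^{-2})$ as $\alpha\to0$, uniformly in $\varepsilon\le1/2$. For fixed $\varepsilon$ the remainder is $o(1)$. Every cost function is bounded below by an explicit functional of the way in which $\alpha$ is divided between overestimation and underestimation, and the bound is attained for every division. In particular, as $\varepsilon,\alpha\to0$, the largest saving over the minimax cost on intervals of $\theta$ with endpoint ratio $[(1+\varepsilon)/(1-\varepsilon)]^b$, for fixed $b\ge0$, is asymptotic to $2\varepsilon^{-2}\ln\sec(\pi/(\lfloor b\rfloor+3))$.

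For the mean square criterion, superefficiency changes the leading term. The known lower bound of about $\varepsilon^{-2}$ on the upper limit of the cost fails for the lower limit. For small $\varepsilon$ the least possible lower limit lies between $0.36\varepsilon^{-2}$ and $0.81\varepsilon^{-2}$.

*Keywords:* $(\varepsilon,\alpha)$-approximation; Lower bounds; Superefficiency; Rare event simulation; Sequential methods

## 0. Introduction

Suppose that an integral $\theta=\int f\,d\pi>0$, with $0\le f\le1$, is to be computed from samples $X_1,X_2,\ldots\in[0,1]$ with mean $\theta$. An algorithm reads an adaptively chosen number $N$ of samples and returns $\hat\theta$. It is an *$(\varepsilon,\alpha)$-approximation* if
$$\mathbb P(|\hat\theta-\theta|\le\varepsilon\theta)\ge1-\alpha \tag{0.1}$$
for all inputs. It is an *$\varepsilon$-RRMSE approximation* (relative root mean square error) if
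$$\mathbb E(\hat\theta-\theta)^2\le\varepsilon^2\theta^2 \tag{0.2}$$
for all inputs. Its *cost function* is $c(\theta)=\theta\,\mathbb E_\theta N$, computed for the Bernoulli scheme with parameter $\theta$.

Dagum, Karp, Luby and Ross [3] found the order of the cost needed for (0.1). Gajek, Niemiro and Pokarowski [6] found the leading constant. Put $k(\varepsilon)=\ln(1+\varepsilon)-\varepsilon/(1+\varepsilon)$ and $l=\ln(2\alpha)^{-1}$. They constructed an algorithm with $c(\theta)\le\mathrm{Up}:=\ln(2/\alpha)/k(\varepsilon)+1$, and proved that every $(\varepsilon,\alpha)$-approximation with $\alpha\le1/2$ satisfies
$$\liminf_{\theta\to0}c(\theta)\ge\mathrm{Low}:=\frac{l+1-\sqrt{2l+1}}{k(-\varepsilon)}. \tag{0.3}$$
Under (0.2) they obtained an upper bound asymptotic to $\varepsilon^{-2}$, together with
$$\limsup_{\theta\to0}c(\theta)\ge(1-\varepsilon^2)/\varepsilon^2. \tag{0.4}$$
They note the difference between the two lower bounds. The first concerns every small $\theta$, and the second only an unspecified sequence. This raises the question studied here: how cheap can a valid algorithm be at some values of $\theta$, and what must it then pay at the others?

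Later work has mostly improved the algorithms. Mendo and Hernando [12] found the best guaranteed confidence when sampling stops at a fixed number of successes. Huber [8] reduced the problem to a Poisson process, for which the relative error has a known distribution (see also [7]). Feng, Huber and Ruan [5] balanced the two tails of this *gamma scheme*, and Huber [9] reduced the cost when $\theta$ is not small. As for lower bounds, the classical minimax theory of invariant sequential procedures [10,15] concerns the supremum over the parameter, and [1] concerns averaged sample sizes. Pointwise bounds of first order as $\alpha\to0$, for the widths of confidence intervals, are given in [4].

Our main result describes the whole cost function. Let $g(x)$ be the share of $\alpha$ allotted to overestimation when $\theta=e^x$. Definition 1.3 associates with $g$ an explicit function $C_g$. For small $\alpha$ and $\varepsilon\le1/2$ we prove two statements.

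* For every $g$, some $(\varepsilon,\alpha)$-approximation has $c(\theta)\le C_g(\theta)+o(\varepsilon^{-2})$ for all $\theta$ (Theorem 3.1).
* For every $(\varepsilon,\alpha)$-approximation, some $g$ satisfies $c(\theta)\ge C_g(\theta)-o(\varepsilon^{-2})$ for all sufficiently small $\theta$ (Theorem 3.2).

This identifies the best possible right-hand side of (0.3), up to $o(1)$ when $\varepsilon$ is fixed. It equals
$$K^{-1}\big[\ln\alpha^{-1}-\tfrac12\ln\ln\alpha^{-1}+O(1)\big],\qquad k(\varepsilon)<K<k(-\varepsilon),$$
and Corollary 3.4 gives the $O(1)$ term. This value is smaller than the minimax cost. As $\varepsilon,\alpha\to0$ the difference is asymptotic to $2\varepsilon^{-2}\ln2$, which is the effect of doubling $\alpha$. Corollary 3.5 shows that the saving decreases in steps as the interval of favoured values grows.

Under (0.2) the saving is of first order. Theorem 4.1 gives an example showing that $\limsup$ in (0.4) cannot be replaced by $\liminf$, even asymptotically as $\varepsilon\to0$. Theorem 4.2 shows that at most a constant factor can be saved. We do not determine this factor exactly.

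Several ideas come from the theory for a fixed sample size. Pratt [13] shortened confidence intervals at a favoured point by dividing the error probability unequally, and general divisions are the tail functions of [14]. A stepwise dependence on the length of the parameter interval appears in Zeytinoglu and Mintz [16]. Products of the form $g_i(1-g_{i+1})$ are the chain sequences of the theory of orthogonal polynomials [2]. Minimizing the expected sample size of a test at one point is the Kiefer–Weiss problem [11]. Our lower bounds start from the two-sided change of measure used in [6].

Section 1 contains the definitions and Section 2 the probabilistic tools. Sections 3 and 4 treat (0.1) and (0.2), respectively. Section 5 exhibits the saving at ordinary confidence levels. Standard facts are collected in the Appendix.

## 1. Preliminaries and definitions

Our algorithms are valid on the input class of [6].

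**Assumption 1.1.** The variables $X_n\in[0,1]$ are adapted to a filtration $(\mathcal F_n)$, and $\mathbb E(X_n\mid\mathcal F_{n-1})=\theta>0$ for all $n$.

An algorithm may use a random seed independent of the input. The decision to stop, and the output, depend measurably on the seed and the samples read so far. We require $N<\infty$ almost surely for each input. The lower bounds assume (0.1) or (0.2) only for Bernoulli schemes.

**Lemma 1.2** (see [8]). *Under Assumption 1.1, let $B_i=\mathbb I(U_i\le X_i)$, where the $U_i$ are independent uniform variables. Give the trials independent standard exponential durations, and let $T_n$ be the total duration up to the $n$th success. Then $(B_i)$ is a Bernoulli scheme with parameter $\theta$, and the $\theta T_n$ are the arrival times of a Poisson process of rate one.*

**Proof.** Given $\mathcal F_{i-1}$ and $U_1,\ldots,U_{i-1}$, the probability of $B_i=1$ is $\theta$. A geometric sum of standard exponential variables is exponential, here with rate $\theta$. □

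We write $W_n=\ln(\theta T_n/n)$. By Wald's identity, $\theta\mathbb EN$ is the expected number of successes observed.

Throughout, $0<\varepsilon\le1/2$. Put
$$\rho=\frac{1+\varepsilon}{1-\varepsilon},\qquad \ell=\ln\rho,\qquad s_-=\ln\frac{\ell}{\rho-1},\qquad s_+=s_-+\ell,\qquad \kappa(s)=e^s-1-s.$$
Then $s_-<0<s_+$ and $e^{s_+}-e^{s_-}=\ell$. We can therefore define
$$K=\kappa(s_-)=\kappa(s_+),\qquad p=\kappa'(s_+)/\ell,\qquad q=-\kappa'(s_-)/\ell=1-p.$$
As $\varepsilon\to0$ we have $K\sim\varepsilon^2/2$ and $p,q\to1/2$. On the whole range of $\varepsilon$ we have $K\asymp\ell^2$ and $K<0.15$, and $p,q$ are bounded away from zero. The points $-\ln(1\pm\varepsilon)$ are also $\ell$ apart, and $\kappa$ takes the values $k(\pm\varepsilon)$ there. Hence $k(\varepsilon)<K<k(-\varepsilon)$.

Let $r>0$ solve
$$\frac{e^{-Kr}}{pq\ell\sqrt{2\pi r}}=\alpha, \tag{1.1}$$
and put $\Lambda=Kr$. Then $\Lambda=\ln\alpha^{-1}-\frac12\ln\ln\alpha^{-1}+O(1)$ and $r\ell^2\asymp\Lambda$. Unless stated otherwise, asymptotic notation refers to $\alpha\to0$ and is uniform in $\varepsilon$. It may depend on auxiliary parameters $\delta$ and $M$, which are held fixed.

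Numbers of successes are integers, and the following function accounts for this. Let $D:(0,\infty)\to\mathbb R$ be the piecewise linear interpolation of $-\ln w$ at the *nodes* $w=e^{-K(n-r)}$, $n\in\mathbb Z$. It is convex and decreasing. With $D'$ denoting its right derivative,
$$0\le D(w)+\ln w\le K,\qquad \tfrac12\le-wD'(w)\le2. \tag{1.2}$$

**Definition 1.3.** A *split* is a measurable function $g:\mathbb R\to(0,1)$. With $\xi$ standard normal, put
$$V_g(x)=\Big(\frac{g(x+s_-)}{p}\Big)^p\Big(\frac{1-g(x+s_+)}{q}\Big)^q,\qquad
C_g(\theta)=r+\frac1K\,\mathbb E\,D\Big(V_g\Big(\ln\theta+\frac{\xi}{\sqrt r}\Big)\Big).$$

We always have $V_g\le p^{-p}q^{-q}\le2$. If $\delta\le g\le1-\delta$, then $V_g\ge\delta$.

The proofs use a grid. Put
$$m=\lceil\Lambda^{3/4}\rceil,\qquad h=\ell/m,\qquad I_j=[jh,(j+1)h),\qquad t_0=\Lambda^{1/8}/(r\ell).$$
Then $I_j+s_+=I_{j+m}+s_-$, and
$$1/(r\ell)\ll t_0\ll h\ll1/\sqrt r\ll\ell, \tag{1.3}$$
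where $\ll$ means that the ratio tends to zero. For a given $\theta$ we write $\sigma=\ln\theta$. We let $\varphi_r$ be the density of $\sigma+\xi/\sqrt r$ and put $\pi_j=\int_{I_j}\varphi_r$.

## 2. Sequential probability inequalities

The first lemma is used in the upper bound.

**Lemma 2.1.** *Let $n_1\le n$ be integers within $M/K$ of $r$, and let $|t|\le M/(r\ell)$. Uniformly in these variables,*
$$\mathbb P(W_n<s_-+t)\sim\alpha p\,e^{-K(n-r)}e^{qr\ell t},\qquad
\mathbb P(W_n>s_++t)\sim\alpha q\,e^{-K(n-r)}e^{-pr\ell t}.$$
*Conditionally on the first event, $W_{n_1}-s_-$ has second moment $O((r\ell)^{-2})$. The same holds for $W_{n_1}-s_+$ conditionally on the second event.*

**Proof.** The density of $W_n$ is $A_ne^{-n\kappa(w)}$, where $A_n=n^ne^{-n}/\Gamma(n)\sim\sqrt{r/2\pi}$. Put $s=s_-+t$ and $\lambda=n|\kappa'(s)|$. Since $n\sim r$ and $t=O(\ell/\Lambda)$,
$$\lambda\sim qr\ell,\qquad n\kappa(s)=nK-qr\ell t+o(1).$$
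For $z>0$, the difference $n\kappa(s-z/\lambda)-n\kappa(s)$ is at least $z$ by convexity. It tends to $z$ because $n/\lambda^2=O(1/\Lambda)$. Dominated convergence gives $\mathbb P(W_n<s)\sim A_ne^{-n\kappa(s)}/\lambda$, which is the first formula by (1.1). It also gives $\mathbb E[(W_n-s)^2\mid W_n<s]=O(\lambda^{-2})$. The other tail is treated in the same way.

By A.3, the variable $W_n-W_{n_1}$ is independent of $W_n$. Its mean is $\sum_{i=n_1}^{n-1}i^{-1}-\ln(n/n_1)=O(1/r)$, and its variance is $\sum_{i=n_1}^{n-1}i^{-2}=O((r\ell)^{-2})$. The conditional bounds follow. □

For the rest of this section, fix an $(\varepsilon,\alpha)$-approximation and apply it to a Bernoulli scheme. Let $S_n$ be the number of successes in $n$ trials and $N_n$ the time of the $n$th success. Put
$$S=S_N,\qquad \nu=\theta N,\qquad Z=K(S-r),\qquad \hat x=\ln(S/N),\qquad Y=\hat x-\sigma.$$
The last two variables are used only when $S>0$. Define
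$$P^{\rm ov}(x)=\mathbb P_{e^x}\big(\hat\theta>(1+\varepsilon)e^x\big),\qquad P^{\rm un}(x)=\mathbb P_{e^x}\big(\hat\theta<(1-\varepsilon)e^x\big),$$
with both set to zero for $x>0$. Their sum is at most $\alpha$.

Here and in the proof of Theorem 3.2, the limit $\theta\to0$ is taken first. Thus $o(1)$ denotes a quantity whose absolute value vanishes under $\lim_{\alpha\to0}\sup_\varepsilon\limsup_{\theta\to0}\sup_{\rm algorithms}$.

Let $L(x)$ be the likelihood ratio of $\mathbb P_{e^x}$ to $\mathbb P_\theta$ at time $N$:
$$L(\sigma+y)=e^{Sy}\Big(\frac{1-\theta e^y}{1-\theta}\Big)^{N-S}.$$
Uniformly for $S,\nu\le3r$ and $|y|\le3$,
$$\ln L(\sigma+y)=Sy-(e^y-1)\nu+o(1)=-S\kappa(y)+(e^y-1)(S-\nu)+o(1). \tag{2.1}$$
Substituting $y=Y+s$ and $\nu=Se^{-Y}$, we obtain on the same range
$$\ln L(\hat x+s)=S\kappa(-Y)-S\kappa(s)+o(1). \tag{2.2}$$

**Lemma 2.2.** *Let $\theta<e^{-3}$ and $Q=[\sigma-1,\sigma+1]$. For nonnegative measurable functions $u$ and $v$,*
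$$\int_Q\big[u(x)P^{\rm ov}(x+s_-)+v(x)P^{\rm un}(x+s_+)\big]dx\ \ge\ \mathbb E_\theta\int_Q\min\{u(x)L(x+s_-),\,v(x)L(x+s_+)\}\,dx.$$

**Proof.** We have $(1+\varepsilon)e^{x+s_-}=(1-\varepsilon)e^{x+s_+}$. Hence, for all but at most one $x$, the output either overestimates $e^{x+s_-}$ or underestimates $e^{x+s_+}$. Change the measure to $\mathbb P_\theta$ and use Tonelli's theorem. □

The next lemma shows that little can be gained by occasionally stopping very early.

**Lemma 2.3.** *There is an absolute constant $C$ such that, for each fixed $M\ge2$,*
$$\mathbb E_\theta\big[|Z|\,\mathbb I(Z<-M)\big]\le CMe^{-M/2}+o(1).$$

**Proof.** Let $A$ be the event that $|S_n-\theta n|\le\Lambda^{1/6}\sqrt r$ for all $n\le3r/\theta$. By A.2,
$$\mathbb P_\theta(A^c)\le2\exp(-\Lambda^{1/3}/7).$$
On $A\cap\{S\le r\}$ we have $\nu\le3r$, because $S_{\lfloor3r/\theta\rfloor}>r$. Hence $|S-\nu|\le\Lambda^{1/6}\sqrt r$ on this event. We apply Lemma 2.2 with $u=v=\varphi_r$, so that its left side is at most $2\alpha$.

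On $A\cap\{S<r/2\}$, restrict the inner integral to $|x-\sigma|\le1/(r\ell)$. This interval has $\varphi_r$-mass of order $\Lambda^{-1/2}$. By (2.1), $\ln L(x+s_\pm)\ge-\Lambda/2-O(\Lambda^{2/3})$ on it. Since $\alpha=O(e^{-\Lambda})$, for small $\alpha$ we get
$$\mathbb P_\theta(A,\ S<r/2)\le e^{-\Lambda/3}.$$

On $A'=A\cap\{r/2\le S\le r\}$ we have $Y=O(\Lambda^{1/6}/\sqrt r)$. Thus $r|Y|^3=O(1)$ and $Y=o(\ell)$. For $|x-\hat x|\le1/(r\ell)$, formula (2.2) and the form of the normal density give
$$\ln L(x+s_\pm)=SY^2/2-SK+O(1),\qquad \varphi_r(x)\asymp\sqrt r\,e^{-rY^2/2}.$$
The inner integral is therefore at least a constant multiple of
$$\frac{e^{-\Lambda}}{\ell\sqrt r}\exp\Big\{-Z\Big(1-\frac{Y^2}{2K}\Big)\Big\}.$$
As $Z\le0$, this is at least a constant multiple of $\alpha e^{-Z/2}$. Consequently $\mathbb E_\theta[e^{-Z/2}\mathbb I(A')]\le C$.

On $\{Z<-M\}$ we have $|Z|\le Me^{-M/2}e^{-Z/2}$, which bounds the contribution of $A'$. Since $Z\ge-\Lambda$, the two exceptional events contribute $o(1)$. □

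Finally we compare $\hat x$ with a statistic whose law does not depend on the algorithm. Put $n_0=\lfloor r\rfloor$ and $\tilde x=\ln(n_0/N_{n_0})$. This is computed from the infinite input, whether or not the algorithm has stopped. Define $J$ by $\tilde x\in I_J$, and let
$$G=\big\{|Z|\le M,\ \ |Y|\le M/\sqrt r,\ \ [\hat x-t_0,\hat x+t_0]\subset I_J\big\}.$$

**Lemma 2.4.** *For fixed $M$,*
$$\sum_j|\mathbb P_\theta(J=j)-\pi_j|=o(1),\qquad \mathbb P_\theta\big(\{|Z|\le M\}\setminus G\big)\le\mathbb P(|\xi|>M)+o(1).$$

**Proof.** As $\theta\to0$, the variable $\tilde x-\sigma$ converges in law to $-W_{n_0}$. The limit law is continuous, so the convergence is uniform over intervals. By tightness, the total discrepancy over the cells $I_j$ tends to zero as well. As $\alpha\to0$, the law of $\sqrt r\,W_{n_0}$ converges in total variation to the standard normal law, by Scheffé's lemma. This proves the first assertion. In view of (1.3), it also shows that $\tilde x$ is within $2t_0$ of the grid $h\mathbb Z$ with probability $o(1)$.

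The variables $\theta(N_{n+1}-N_n)$ are independent, with mean one and variance at most one. Kolmogorov's inequality, applied forwards and backwards from $n_0$, gives
$$\max_{|n-n_0|\le M/K+2}\big|(\theta N_n-n)-(\theta N_{n_0}-n_0)\big|=O_P(1/\ell).$$
Since $N_S\le N<N_{S+1}$, on $\{|Z|\le M\}$ it follows that $\nu-S=\theta N_{n_0}-n_0+O_P(1/\ell)$. Moreover $\theta N_{n_0}-n_0=O_P(\sqrt r)$. Therefore
$$\frac\nu S-\frac{\theta N_{n_0}}{n_0}=O_P\Big(\frac1{r\ell}+\frac{\sqrt r}{Kr^2}\Big)=O_P\Big(\frac1{r\ell}\Big).$$
Both ratios tend to one in probability, so $\hat x-\tilde x=o_P(t_0)$ on this event. The second assertion follows. □

## 3. $(\varepsilon,\alpha)$-approximation

### 3.1. The upper bound

**Theorem 3.1.** *For every $\eta>0$ there is $\alpha_0>0$ with the following property. If $\alpha\le\alpha_0$, $\varepsilon\le1/2$ and $g$ is any split, then there is an $(\varepsilon,\alpha)$-approximation on the class of Assumption 1.1 such that, for every input,*
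$$\theta\,\mathbb EN\le C_g(\theta)+\eta/K.$$

**Proof.** Fix a small $\delta>0$. Replacing $g$ by $(1-2\delta)g+\delta$ multiplies $V_g$ by at least $1-2\delta$. By (1.2), this increases $KC_g$ by at most an absolute multiple of $\delta$. We may thus assume $\delta\le g\le1-\delta$. All estimates below are uniform in $g$, $j$ and $\theta$.

Let $g_j$ be the average of $g$ over $I_j+s_-$, and put
$$a_j=(1-\delta)g_j,\qquad b_j=(1-\delta)(1-g_{j+m}),\qquad V_j=(a_j/p)^p(b_j/q)^q.$$
Then
$$a_{j+m}+b_j=1-\delta. \tag{3.1}$$

*A procedure for each cell.* Write $V_j$ as a convex combination of two neighbouring nodes. This defines a random integer $n(j)$, drawn independently of the input, such that
$$\mathbb Ee^{-K(n(j)-r)}=V_j,\qquad K(\mathbb En(j)-r)=D(V_j). \tag{3.2}$$
We have $|n(j)-r|=O(1/K)$. Since $V_j\le2$ and $2e^K<e$, we also have $n(j)\ge n_1:=\lfloor r-1/K\rfloor$.

Define $\tau_j$ by $e^{r\ell\tau_j}=(a_j/p)/(b_j/q)$. Procedure $j$ waits for $n=n(j)$ successes and returns
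$$(1+\varepsilon)e^{s_-+\tau_j}\,n/T_n.$$
It overestimates exactly when $W_n<s_-+\tau_j$, and underestimates exactly when $W_n>s_++\tau_j$. By Lemma 2.1 and (3.2), the probabilities of these events are asymptotic to
$$\alpha pV_je^{qr\ell\tau_j}=\alpha a_j,\qquad \alpha qV_je^{-pr\ell\tau_j}=\alpha b_j.$$

*The algorithm.* Wait for $n_1$ successes and compute $x_1=\ln(n_1/T_{n_1})=\sigma-W_{n_1}$. Draw $U$ uniformly from $(0,1)$ and find the cell $I_{J_1}$ which contains $x_1+hU$. Complete procedure $J_1$, keeping the samples already read. With $\chi(y)=(1-|y|)_+$,
$$\mathbb P(J_1=j\mid x_1)=\chi(x_1/h-j).$$

*The error.* Put $y=(\sigma-s_-)/h$. Condition on the event that procedure $j$ overestimates. By Lemma 2.1, $x_1/h=y+\Delta_j$ with $\mathbb E\Delta_j^2=O((r\ell h)^{-2})=o(1)$. Hence
$$\sum_j\big|\mathbb E\chi(y-j+\Delta_j)-\chi(y-j)\big|=o(1).$$
Indeed, the terms with $|y-j|\le2$ are $o(1)$ because $\chi$ is Lipschitz. By Chebyshev's inequality, each remaining term is at most $\mathbb E\Delta_j^2/(|y-j|-1)^2$.

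The algorithm therefore overestimates with probability $\alpha\sum_ja_j\chi(y-j)+o(\alpha)$. Likewise it underestimates with probability $\alpha\sum_jb_j\chi(y-m-j)+o(\alpha)$. The integer translates of $\chi$ sum to one. By (3.1), the total is $(1-\delta+o(1))\alpha$, which is at most $\alpha$ for small $\alpha$.

*The cost.* By (3.2), $K(\theta\mathbb EN-r)=\mathbb ED(V_{J_1})$. Since $h\sqrt r\to0$, the law of $x_1+hU$ is within $o(1)$ of $\varphi_r$ in total variation. Hölder's inequality gives $V_j\ge(1-\delta)h^{-1}\int_{I_j}V_g$. By Jensen's inequality and (1.2),
$$\mathbb ED(V_{J_1})\le\sum_j\frac{\pi_j}h\int_{I_j}D(V_g(x))\,dx+2\ln\frac1{1-\delta}+o(1).$$
The function $D(V_g)$ is bounded in terms of $\delta$, and $\varphi_r$ differs from its cell averages by $o(1)$ in $L^1$. The sum is thus $K(C_g(\theta)-r)+o(1)$. It remains to choose $\delta$ small and then $\alpha_0$ small. □

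### 3.2. The lower bound

**Theorem 3.2.** *For every $\eta>0$ there is $\alpha_0>0$ with the following property. If $\alpha\le\alpha_0$ and $\varepsilon\le1/2$, there is $\theta_0=\theta_0(\varepsilon,\alpha,\eta)>0$ such that every $(\varepsilon,\alpha)$-approximation on Bernoulli schemes admits a split $g$ with*
$$c(\theta)\ge C_g(\theta)-\eta/K\qquad\text{for all }\theta\le\theta_0.$$

We first derive the consequences. Define the *gain* $w(\theta)$ of an algorithm by
$$c(\theta)=r+D(w(\theta))/K,$$
with $w=0$ when $c=\infty$. A gain $w$ means that about $K^{-1}\ln w$ successes are saved.

**Corollary 3.3.** *In the setting of Theorem 3.2, if $\theta\rho^{k-1}\le\theta_0$ and $u_0,\ldots,u_k\ge0$, then*
$$\sum_{i=0}^{k-1}w(\theta\rho^i)\,u_i^pu_{i+1}^q\le e^{2\eta}\sum_{i=0}^ku_i. \tag{3.3}$$

**Proof.** Let $\bar g(x)=\mathbb Eg(x+\xi/\sqrt r)$. The inequalities of Jensen and Hölder give $C_g(\theta)\ge r+D(V_{\bar g}(\sigma))/K$. By Theorem 3.2 and (1.2), $w(\theta)\le e^{2\eta}V_{\bar g}(\sigma)$ whenever $\theta\le\theta_0$.

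Put $\gamma_i=\bar g(\sigma+i\ell+s_-)$. The weighted inequality between arithmetic and geometric means gives
$$V_{\bar g}(\sigma+i\ell)\,u_i^pu_{i+1}^q\le\gamma_iu_i+(1-\gamma_{i+1})u_{i+1}.$$
Now sum over $i$. □

With infima taken over all $(\varepsilon,\alpha)$-approximations, put
$$\mathrm{Comp}_b=\inf\ \liminf_{\theta\to0}\ \sup_{\theta\le\theta'\le\theta\rho^b}c(\theta')\quad(0\le b<\infty),\qquad
\mathrm{Comp}_\infty=\inf\ \limsup_{\theta\to0}c(\theta).$$
By Lemma 1.2, it makes no difference whether validity is required on Bernoulli schemes or on the class of Assumption 1.1. The number $\mathrm{Comp}_0$ is the best possible right-hand side of (0.3), and $\mathrm{Comp}_\infty$ is the minimax cost for rare events.

**Corollary 3.4.** *As $\alpha\to0$, uniformly in $\varepsilon\le1/2$,*
$$\mathrm{Comp}_0=r+\frac{D(p^{-p}q^{-q})+o(1)}K,\qquad \mathrm{Comp}_\infty=r+\frac{D(1)+o(1)}K.$$

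**Proof.** The lower bound for $\mathrm{Comp}_0$ follows from Theorem 3.2 and $V_g\le p^{-p}q^{-q}$. For the upper bound, let $g$ alternate between $1-\delta$ and $\delta$ on intervals of length $\ell$. Then $V_g=(1-\delta)p^{-p}q^{-q}$ on every second interval of a shifted partition, and $V_g\ge\delta$ elsewhere. Since $\ell\sqrt r\to\infty$, the normal smoothing changes $D(V_g)$ by $o(1)$ at the midpoints of these intervals. Apply Theorem 3.1 and let $\delta\to0$.

For $\mathrm{Comp}_\infty$, the split $g\equiv p$ has $V_g\equiv1$ and gives the upper bound. The lower bound follows from (3.3) with $u_i\equiv1$ and $k\to\infty$. □

**Corollary 3.5.** *For fixed $b\ge0$, as $\varepsilon\to0$ and $\alpha\to0$ at arbitrary relative rates,*
$$\mathrm{Comp}_\infty-\mathrm{Comp}_b\sim\frac2{\varepsilon^2}\,\ln\sec\frac\pi{\lfloor b\rfloor+3}.$$

**Proof.** In this limit $p,q\to1/2$, $K\sim\varepsilon^2/2$ and $D(w)=-\ln w+o(1)$. Put
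$$k=\lfloor b\rfloor+1,\qquad \gamma=\cos\frac\pi{k+2},\qquad f_i=\sin\frac{(i+1)\pi}{k+2}.$$
Then $f_{-1}=f_{k+1}=0$ and $f_{i-1}+f_{i+1}=2\gamma f_i$. Hence $\sum_{i=0}^{k-1}f_if_{i+1}=\gamma\sum_{i=0}^kf_i^2$.

The interval $[\theta,\theta\rho^b]$ contains the points $\theta\rho^i$, $0\le i<k$. By (3.3) with $u_i=f_i^2$, the gain at one of them is at most $1/\gamma+o(1)$. This bounds $\mathrm{Comp}_b$ from below.

Conversely, put $g_0=f_{i+1}/(2\gamma f_i)$ on $[i\ell,(i+1)\ell)$ for $0\le i\le k$, and extend $g_0$ with period $(k+1)\ell$. Then $0\le g_0\le1$, and
$$g_0(x)\big(1-g_0(x+\ell)\big)=1/(4\gamma^2)\qquad(0\le x<k\ell).$$
For $g=(1-2\delta)g_0+\delta$ we thus have $V_g\ge(1-2\delta)/\gamma-o(1)$ on an interval of length $k\ell$ in each period. Since $b<k$, the concentric interval of length $b\ell$ stays at distance of order $\ell\gg1/\sqrt r$ from its ends. Apply Theorem 3.1 on these smaller intervals and let $\delta\to0$. □

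**Proof of Theorem 3.2.** Fix a small $\delta>0$ and put
$$a_j=\frac1{\alpha h}\int_{I_j}P^{\rm ov}(x+s_-)\,dx,\qquad b_j=\frac1{\alpha h}\int_{I_j}P^{\rm un}(x+s_+)\,dx.$$
By (0.1), $a_{j+m}+b_j\le1$. Let $g$ take the value $g_j=(a_j+\delta)/(1+2\delta)$ on $I_j+s_-$. This split does not depend on $\theta$, and
$$a_j\le(1+2\delta)g_j,\qquad b_j\le(1+2\delta)(1-g_{j+m}). \tag{3.4}$$
The function $V_g$ has a constant value $V_j$ on $I_j$. Put
$$y_j=-D'(V_j),\qquad u_j=\frac{p\,y_jV_j}{g_j},\qquad v_j=\frac{q\,y_jV_j}{1-g_{j+m}}.$$
By (1.2), these numbers lie between positive constants depending only on $\delta$, and $y_jV_j\le2$. Moreover,
$$u_j^pv_j^q=y_j,\qquad u_ja_j+v_jb_j\le(1+2\delta)y_jV_j. \tag{3.5}$$

Fix $\theta$ with $c(\theta)<\infty$. Fix $M\ge2$, depending only on $\delta$ and $\eta$, with $M\ge2+\sup_jD(V_j)$. Apply Lemma 2.2 with
$$u(x)=\frac{\pi_ju_j}{\alpha h},\qquad v(x)=\frac{\pi_jv_j}{\alpha h}\qquad(x\in I_j).$$
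By (3.5) and Lemma 2.4, its left side is at most $\mathbb E_\theta[y_JV_J]+4\delta+o(1)$.

On the right side keep only the event $G$ and the points $x=\hat x+t$ with $|t|\le t_0$. These points lie in $I_J$. On $G$ we have $S\sim r$ and
$$\frac{\pi_J}h\sim\sqrt{\frac r{2\pi}}\,e^{-rY^2/2},\qquad S\kappa(-Y)=\frac{rY^2}2+o(1).$$
Since $rt_0^2\to0$, we also have
$$S\kappa(s_-+t)=SK-Sq\ell t+o(1),\qquad S\kappa(s_++t)=SK+Sp\ell t+o(1).$$
When we substitute (2.2), the terms containing $Y$ cancel. The retained integral equals
$$(1+o(1))\,\frac{e^{-SK}}\alpha\sqrt{\frac r{2\pi}}\int_{-t_0}^{t_0}\min\{u_Je^{Sq\ell t},\,v_Je^{-Sp\ell t}\}\,dt.$$

The two exponentials meet at a point $t=O(1/(r\ell))$, where both equal $u_J^pv_J^q=y_J$. Their minimum has integral $y_J/(Spq\ell)$ over the real line. Since $r\ell t_0\to\infty$, truncation at $\pm t_0$ changes this by a factor $1+o(1)$. By (1.1), the displayed expression is $(1+o(1))y_Je^{-Z}$. We have proved
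$$\mathbb E_\theta\big[y_Je^{-Z}\mathbb I(G)\big]\le\mathbb E_\theta[y_JV_J]+4\delta+o(1). \tag{3.6}$$

Because $S$ is an integer, $e^{-Z}$ is a node of $D$. Convexity gives
$$Z=D(e^{-Z})\ge D(V_J)-y_J(e^{-Z}-V_J).$$
Integrate this over $G$, and use (3.6) and $y_JV_J\le2$. We obtain
$$\mathbb E_\theta[Z-D(V_J)]\ge\mathbb E_\theta\big[(Z-D(V_J)-2)\,\mathbb I(G^c)\big]-4\delta-o(1).$$
The expression $Z-D(V_J)-2$ is at least $Z-M$. It is therefore positive when $Z>M$, at least $-2M$ when $|Z|\le M$, and at least $-2|Z|$ when $Z<-M$. Lemmas 2.3 and 2.4 yield
$$\mathbb E_\theta[Z-D(V_J)]\ge-2M\,\mathbb P(|\xi|>M)-2CMe^{-M/2}-4\delta-o(1).$$

Finally, $\mathbb E_\theta Z=K(c(\theta)-r)$ by Wald's identity, and $\mathbb E_\theta D(V_J)=K(C_g(\theta)-r)+o(1)$ by Lemma 2.4. Choose $\delta$ small, then $M$ large, then $\alpha_0$ small, and last $\theta_0$ small. □

**Remark 3.6.** Suppose that each kind of error is required to have probability at most $\alpha/2$. Then (3.4) holds with $g\equiv1/2$, so the lower bound holds with this constant split. The algorithm of Theorem 3.1 for $g\equiv1/2$ meets the stronger requirement. Under an equal-tailed guarantee, one algorithm is therefore optimal at all sufficiently small $\theta$ simultaneously, up to $o(1/K)$.

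## 4. The relative mean square error

In this section asymptotic notation refers to $\varepsilon\to0$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

### 4.1. The upper bound

**Theorem 4.1.** *For all sufficiently small $\varepsilon$ there is a nonrandomized $\varepsilon$-RRMSE approximation on Bernoulli schemes with*
$$\liminf_{\theta\to0}c(\theta)\le0.81\,\varepsilon^{-2}.$$
*After the randomization of Lemma 1.2 it is valid under Assumption 1.1.*

**Proof.** Put $n=\lceil0.7\varepsilon^{-2}\rceil$. Wait for $n$ successes. If
$$|\ln(n/N_n)+j|\le1.8/\sqrt n\qquad\text{for some integer }j\ge n,$$
stop and return $n/N_n$. Otherwise wait for $3n$ successes in total and return $3n/N_{3n}$. To verify (0.2) for small $\varepsilon$, it suffices to prove
$$\limsup_{n\to\infty}\ \sup_\theta\ n\,\mathbb E_\theta(\hat\theta/\theta-1)^2<0.7. \tag{4.1}$$

The variables $\sqrt n\,(n/(\theta N_n)-1)$ have fourth moments bounded uniformly in $\theta$ and large $n$. For the positive part, integrate the inequality in A.4, using that $k(x)$ is bounded below by a multiple of $x^2$ on $[0,1]$ and by a multiple of $\ln(1+x)$ on $[1,\infty)$. The negative part is at most $\sqrt n\,(\theta N_n/n-1)_+$, and the summands of $\theta N_n$ have uniformly bounded fourth moments. The same applies with $3n$ in place of $n$. Thus $n(\hat\theta/\theta-1)^2$ is uniformly integrable.

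Take any sequence $\theta_n$, and let $j_n\ge n$ be the integer closest to $-\ln\theta_n$ among those allowed. Passing to a subsequence, assume
$$\theta_n\to\theta_*,\qquad -\sqrt n\,(\ln\theta_n+j_n)\to\mu\in[-\infty,\infty].$$
Stopping early with $j\ne j_n$ has probability tending to zero. If $\mu$ is infinite, the same is true for $j_n$, and the normalized risk tends to $(1-\theta_*)/3$.

If $\mu$ is finite, then $\theta_*=0$. By Lyapunov's central limit theorem, $\sqrt n(\hat\theta/\theta_n-1)$ converges in law to
$$\xi_1\,\mathbb I(|\xi_1-\mu|\le1.8)+\frac{\xi_1+\sqrt2\,\xi_2}3\,\mathbb I(|\xi_1-\mu|>1.8),$$
where $\xi_1,\xi_2$ are independent standard normal variables. The second moment of this limit is $(3+H(\mu))/9$, where
$$H(\mu)=\int_{\mu-1.8}^{\mu+1.8}\psi(z)\,dz,\qquad \psi(z)=(8z^2-2)\varphi(z).$$

We show that $H\le3.296$, which proves (4.1). By symmetry let $\mu\ge0$. We have
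$$H(\mu)=F(1.8+\mu)+F(1.8-\mu),\qquad F(x)=6\big(\Phi(x)-\tfrac12\big)-8x\varphi(x).$$
Everywhere $F\le3$. On $(-\infty,1]$ we have $F\le\max\{F(-\frac12),F(1)\}<0.27$. Hence $H(\mu)<3.27$ for $\mu\ge0.8$.

Since $\psi'(z)=2z(9-4z^2)\varphi(z)$, the function $\psi$ increases on $[0,1.5]$ and decreases afterwards. Also
$$\psi(1.3)>1.97>1.89>\psi(1.8),\qquad \psi(1)>1.45>1.15>\psi(2.3).$$
The first comparison gives $\psi(1.8-\mu)\ge\psi(1.8+\mu)$ for $\mu\in[0,0.5]$, and the second gives it for $\mu\in[0.5,0.8]$. Thus $H'\le0$ on $[0,0.8]$, and there $H(\mu)\le2F(1.8)<3.296$.

Finally, for $\theta=e^{-j}$ the probability of a second stage tends to $2\Phi(-1.8)$, uniformly in $j\ge n$. At all these points
$$c(\theta)=n\big(1+4\Phi(-1.8)+o(1)\big)<1.144\,n$$
for large $n$. As $0.7\cdot1.144<0.81$, the proof is complete. □

### 4.2. The lower bound

**Theorem 4.2.** *Every $\varepsilon$-RRMSE approximation on Bernoulli schemes satisfies, for each $t>0$,*
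$$\liminf_{\theta\to0}c(\theta)\ge\frac2{\kappa(t)+t^2/2}\,\ln\frac{1-e^{-2t}}{2\varepsilon}.$$
*For $t=\sqrt e\,\varepsilon$ the right side is asymptotic to $e^{-1}\varepsilon^{-2}$, so it exceeds $0.36\,\varepsilon^{-2}$ for small $\varepsilon$.*

**Proof.** Let $\theta$ be small and $c(\theta)<\infty$. Put $\theta_\pm=\theta e^{\pm t}$ and $L_\pm=L(\sigma\pm t)$, and write $\ln L_\pm=A\pm B$. Minimizing a quadratic in $\hat\theta$ gives
$$\Big(\frac{\hat\theta}{\theta_+}-1\Big)^2L_++\Big(\frac{\hat\theta}{\theta_-}-1\Big)^2L_-\ge\frac{(1-e^{-2t})^2}{L_+^{-1}+L_-^{-1}}=(1-e^{-2t})^2\frac{e^A}{2\cosh B}.$$
The left side has $\mathbb P_\theta$-expectation at most $2\varepsilon^2$. For fixed $t$, the formula for $L$ yields
$$A=-(\cosh t-1)\nu+O(\theta)(S+\nu),\qquad B=t(S-\nu)-(\sinh t-t)\nu+O(\theta)(S+\nu).$$
Use $\ln\cosh(y+y')\le y^2/2+|y'|$, Jensen's inequality and A.1. We obtain
$$4\varepsilon^2\ge(1-e^{-2t})^2\exp\big\{-c(\theta)\big[\kappa(t)+t^2/2+O(\theta)\big]\big\}.$$
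Take logarithms and let $\theta\to0$. □

## 5. Numerical results

The results of Section 3 are asymptotic in $\alpha$. A simpler rule shows that the saving is already visible at ordinary confidence levels. Put
$$\beta_n^-=\mathbb P(W_n<s_-),\qquad \beta_n^+=\mathbb P(W_n>s_+),\qquad \beta_n=\beta_n^-+\beta_n^+.$$

**Proposition 5.1.** *If $n_1<n_2$ and $\max(\beta_{n_1}^-,\beta_{n_1}^+)+\beta_{n_2}<\alpha$, then*
$$\mathrm{Comp}_0\le n_1+(n_2-n_1)\beta_{n_1}.$$

**Proof.** Stop at $n=n_1$ successes if $x_1=\ln(n_1/T_{n_1})$ lies in one of the windows $[-Mj,-Mj+\ell]$, $j\ge1$. Otherwise stop at $n=n_2$. Return $(1+\varepsilon)e^{s_-}n/T_n$.

Overestimation at the first stage requires $x_1>\sigma-s_-$, and underestimation requires $x_1<\sigma-s_+$. A window of length $\ell$ cannot meet both half-lines. The window nearest to $\sigma$ thus contributes at most $\max(\beta_{n_1}^-,\beta_{n_1}^+)$ to the error probability. The contribution of all other windows tends to zero as $M\to\infty$, uniformly in $\sigma$. The second stage contributes at most $\beta_{n_2}$. Hence (0.1) holds for large $M$.

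At $\sigma=-Mj+s_+$ the second stage has probability at most $\beta_{n_1}$, which gives the cost bound. □

Let $\varepsilon\to0$ with $n_i\sim z_i^2/\varepsilon^2$. By the central limit theorem, the hypothesis eventually holds if $\Phi(-z_1)+2\Phi(-z_2)<\alpha$. The bound, multiplied by $\varepsilon^2$, tends to $z_1^2+2\Phi(-z_1)(z_2^2-z_1^2)$. For the gamma scheme with a fixed number of successes, the corresponding limit is $[\Phi^{-1}(1-\alpha/2)]^2$.

**Table 1.** Limits of $\varepsilon^2$ times the cost bounds as $\varepsilon\to0$.

| $\alpha$ | Low [6] | Proposition 5.1 | $(z_1,z_2)$ | Gamma scheme | Up [6] |
|---|---|---|---|---|---|
| 0.05 | 1.87 | 3.33 | (1.70, 2.8) | 3.84 | 7.38 |
| 0.01 | 3.88 | 5.65 | (2.35, 3.5) | 6.63 | 10.60 |
| 0.001 | 7.10 | 9.63 | (3.10, 4.2) | 10.83 | 15.20 |

At the favoured values of $\theta$ this rule saves between 11% and 15% of the samples used by the gamma scheme. The differences $0.51$, $0.99$ and $1.20$ may be compared with the optimal limiting saving $2\ln2\approx1.39$ from Corollary 3.5.

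## Appendix. Auxiliary results

**A.1. Wald identities.** For a Bernoulli scheme and a stopping rule $N$, we have $\mathbb ES_N=\theta\mathbb EN$. If this is finite, then $\mathbb E(S_N-\theta N)^2=\theta(1-\theta)\mathbb EN$.

**A.2. The maximal Bernstein inequality.** For a Bernoulli scheme and $x>0$,
$$\mathbb P\Big(\max_{i\le n}|S_i-\theta i|>x\Big)\le2\exp\Big\{-\frac{x^2}{2(n\theta+x/3)}\Big\}.$$

**A.3. Gamma variables.** For Poisson arrival times and $n_1\le n$, the ratio $T_{n_1}/T_n$ is independent of $T_n$. The variable $\ln(T_n/T_{n_1})$ is a sum of independent exponential variables with rates $n_1,\ldots,n-1$.

**A.4. A sequential exponential inequality** [6, Theorem 2.3]. For a Bernoulli scheme and $x>0$,
$$\mathbb P\big(n/N_n\ge(1+x)\theta\big)\le e^{-nk(x)},\qquad k(x)=\ln(1+x)-\frac x{1+x}.$$

## References

[1] T.Z. Asparouhov, Sequential Fixed Width Confidence Intervals, Ph.D. thesis, California Institute of Technology, 2000.

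[2] T.S. Chihara, An Introduction to Orthogonal Polynomials, Gordon and Breach, 1978.

[3] P. Dagum, R. Karp, M. Luby, S. Ross, An optimal algorithm for Monte Carlo estimation, SIAM J. Comput. 29 (2000) 1484–1496.

[4] V. Deep, A. Bassamboo, S. Juneja, Asymptotic optimality theory of confidence intervals of the mean, arXiv:2501.19126.

[5] J. Feng, M. Huber, Y. Ruan, Monte Carlo with user-specified relative error, in: Monte Carlo and Quasi-Monte Carlo Methods (MCQMC 2016), Springer, 2018.

[6] L. Gajek, W. Niemiro, P. Pokarowski, Optimal Monte Carlo integration with fixed relative precision, J. Complexity 29 (2013) 4–26.

[7] M.A. Girshick, H. Rubin, R. Sitgreaves, Estimates of bounded relative error in particle counting, Ann. Math. Statist. 26 (1955) 276–285.

[8] M. Huber, An unbiased estimate for the mean of a {0,1} random variable with relative error distribution independent of the mean, arXiv:1309.5413.

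[9] M. Huber, Tight relative estimation in the mean of Bernoulli random variables, arXiv:2210.12861.

[10] J. Kiefer, Invariance, minimax sequential estimation, and continuous time processes, Ann. Math. Statist. 28 (1957) 573–601.

[11] J. Kiefer, L. Weiss, Some properties of generalized sequential probability ratio tests, Ann. Math. Statist. 28 (1957) 57–74.

[12] L. Mendo, J.M. Hernando, Estimation of a probability with optimum guaranteed confidence in inverse binomial sampling, Bernoulli 16 (2010) 493–513.

[13] J.W. Pratt, Length of confidence intervals, J. Amer. Statist. Assoc. 56 (1961) 549–567.

[14] B. Puza, T. O'Neill, Interval estimation via tail functions, Canad. J. Statist. 34 (2006) 299–310.

[15] C. Stein, A. Wald, Sequential confidence intervals for the mean of a normal distribution with known variance, Ann. Math. Statist. 18 (1947) 427–433.

[16] M. Zeytinoglu, M. Mintz, Optimal fixed size confidence procedures for a restricted parameter space, Ann. Statist. 12 (1984) 945–957.
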